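\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Orth}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\theoremstyle{plain}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}[theorem]{COROLLARY}
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{DEFINITION}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{REMARK}
\numberwithin{equation}{section}

\title{Network Layers with Orthogonal Jacobian at Arbitrary Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer with orthogonal Jacobian transmits gradients without changing their norm. Massucco, Murari and Sch\"onlieb characterized such layers for square orthogonal weight matrices, a scalar skip connection and a piecewise $C^1$ activation. We classify them for arbitrary width, weights and linear skip connection, allowing each neuron its own locally Lipschitz activation. Up to isometries, the Jacobian is orthogonal almost everywhere if and only if the layer is a Cartesian product of explicit blocks of three types. The first type is one-dimensional and gives the architectures of that work. The other two are planar, and no new block appears in higher dimension. A local version of the theorem covers gated layers on any fixed partition. We also determine the minimal width of every layer in the classification, and exhibit a ReLU layer with four neurons that no composition of the earlier continuous layers reproduces.
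\end{abstract}

\section{Introduction}\label{se:intro}

Backpropagation multiplies the Jacobians of all the layers of a network, so gradient norms can grow or decay exponentially with depth. Keeping the singular values of this product near one, a regime called \emph{dynamical isometry} \cite{saxe}, makes very deep models trainable \cite{pennington,xiao}. A direct way to reach it is to use layers whose Jacobian is orthogonal at almost every input. This raises the question of finding all such layers.

In \cite{MMS}, the authors consider maps which, on each cell of a partition of $\R^n$, take the form
\begin{equation}\label{eq:old}
x\mapsto \ell x+c+d\,A^\top\sigma(Bx+b),\qquad A,B\in\R^{n\times n},\quad \ell,d\in\R,
\end{equation}
with $\sigma$ Lipschitz and piecewise $C^1$. Their main result, Theorem 3.6, gives two families with orthogonal Jacobian. One is feedforward, as in $A^\top|Bx+b|$, and the other is residual, as in $x-2B^\top\ReLU(Bx+b)$. The proof that there are no others takes $A$ and $B$ to be orthogonal. In both families the layer acts on each coordinate separately, up to isometries.

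Other weights allow other behavior. For $x\in\R^2$ we have
\begin{equation}\label{eq:motivation}
\max\{|x_1|,|x_2|\}=\tfrac12|x_1+x_2|+\tfrac12|x_1-x_2|,\qquad
\min\{|x_1|,|x_2|\}=|x_1|+|x_2|-\max\{|x_1|,|x_2|\}.
\end{equation}
These two functions form a layer with four neurons whose Jacobian is a signed permutation matrix. Its creases meet at the angle $\pi/4$, so it does not act coordinatewise in any orthonormal basis. One might expect more and more such examples as the width and the dimension grow. We show that they all come from the plane, and we list them.

\subsection*{Main contributions}
Theorem \ref{thm:main} classifies the maps $\R^n\to\R^n$ with one hidden layer and orthogonal Jacobian. It assumes nothing on the width, the weights or the linear skip connection, and only local Lipschitz continuity of the activations. The solutions are the orthogonal products of one-dimensional \emph{folds}, planar \emph{stars} and planar \emph{lattice blocks}. The theorem also gives a local normal form on any open set.

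From it we recover the two families of \cite{MMS} and extend their characterization to invertible weights. We then compute the minimal width of each solution, and show that depth cannot replace the stars.

\subsection*{Outline of the paper}
Section \ref{se:related} reviews earlier work. Section \ref{se:theory} states the classification and applies it to square and gated layers. Section \ref{se:width} treats width and depth, and Section \ref{se:discussion} lists open questions. The longer proofs are in Appendices \ref{app:main}--\ref{app:square}.

\subsection*{Notation}
We write $\Orth(n)$ for the orthogonal group, $\|\cdot\|$ for the Euclidean norm, $F'$ for the Jacobian of $F$, and a.e.\ for almost every or almost everywhere. For a unit vector $u$, the reflection in $u^\perp$ is $R_u=I_n-2uu^\top$. When convenient, we identify $\R^2$ with $\mathbb{C}$. An \emph{arrangement} is a locally finite set of affine hyperplanes, and its \emph{chambers} are the components of the complement of their union. The \emph{multiplicity} of an intersection of codimension two is the number of hyperplanes containing it.

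\section{Related works}\label{se:related}

\paragraph{Gradient norm preserving layers.}
The closest result is Theorem 3.6 of \cite{MMS}, whose Corollary 3.8 also allows a multiple of an orthogonal matrix as skip connection. The residual ReLU layer above belongs to the class studied in \cite{meunier}. GroupSort \cite{anil} and the Householder activations \cite{singla} have orthogonal Jacobians, but do not act entrywise. Theorem 1 of \cite{singla} shows that the Jacobian changes by a reflection across a crease, a fact we use throughout. As maps of the plane, our stars are special cases of the higher-order Householder activations of that paper. The issue here is which maps a single layer of scalar neurons can realize.

\paragraph{Rigid maps and origami.}
Lipschitz maps with orthogonal Jacobian are studied in \cite{DMP}. In the piecewise $C^1$ case they are piecewise affine, and their planar crease patterns obey Kawasaki's alternating angle condition, see also \cite{hull}. For a shallow ReLU network, the jump of the Jacobian is moreover constant along each crease hyperplane, see for example \cite{lindsey}. This is the source of the rigidity we find. The geometry of such networks as piecewise flat immersions is developed in \cite{nelson}, mainly under a rank condition that excludes folding.

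\paragraph{Hyperplane arrangements.}
A scalar function $\sum_j\lambda_j|u_j^\top x|$ whose gradient has constant norm describes a virtual zonotope inscribed in a sphere. These objects are studied by Manecke and Sanyal \cite{MS}. Our angle condition \eqref{eq:balanced} appears in their Proposition 3.3, and our relation \eqref{eq:relation} is a vector form of the one in their Theorem 3.6. They also show that inscribable arrangements are simplicial, by way of a bound on the angles like the one we use. Such bounds go back to Coxeter \cite{coxeter}, and our Euler counts are in the style of Melchior \cite{melchior}. The crease pattern of a lattice block is a stretched reflection arrangement of type $\widetilde B_2$, which is Example 4.2 of \cite{EKR}. A relative of our planar classification is Theorem 8 of \cite{ADPP}, which describes the locally finite line arrangements without double points. The arrangements arising here can have double points.

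\paragraph{Ridge functions.}
We repeatedly isolate one term in a sum of ridge functions by differentiating along directions that annihilate the others. This device is classical \cite{DS,pinkus}.

\section{Theoretical characterization: layers of arbitrary width}\label{se:theory}
We first fix the class of maps, then introduce the three blocks and state the classification.

\begin{definition}[Layer]
A \emph{layer} of width $m$ is a map $F:\R^n\to\R^n$ of the form
\begin{equation}\label{eq:layer}
F(x)=Mx+c+\sum_{j=1}^m a_j\,\sigma_j(b_j^\top x+\beta_j),
\end{equation}
where $M\in\R^{n\times n}$, $c,a_j,b_j\in\R^n$, $\beta_j\in\R$, and each $\sigma_j:\R\to\R$ is locally Lipschitz. We denote by $A,B\in\R^{m\times n}$ the matrices with rows $a_j^\top$ and $b_j^\top$.
\end{definition}

Grouping the neurons with parallel $b_j$, and expanding $Mx$ in coordinates, we can write
\begin{equation}\label{eq:ridge}
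F(x)=\sum_{k=1}^K\gamma_k(u_k^\top x),
\end{equation}
with pairwise non-parallel unit vectors $u_k$ and locally Lipschitz curves $\gamma_k:\R\to\R^n$. We call $\gamma_k$ the \emph{profile} of $F$ in the direction $u_k$. In all other directions the profile is zero.

\begin{lemma}\label{lem:profiles}
The map $F$ determines its profile in each direction up to a polynomial.
\end{lemma}
\begin{proof}
Suppose that the sum \eqref{eq:ridge} vanishes, and fix $k$. For $l\ne k$ choose $\xi_l\perp u_l$ with $\xi_l^\top u_k\neq0$. Applying $\prod_{l\ne k}\partial_{\xi_l}$ in the sense of distributions gives $\gamma_k^{(K-1)}=0$.
\end{proof}

\begin{definition}[Blocks]\label{def:blocks}
A \emph{block} is a map of one of the following types.
\begin{enumerate}
\item A \emph{fold} is a Lipschitz function $\phi:\R\to\R$ with $|\phi'|=1$ a.e.
\item Let $r\ge4$ be even, and let $\theta_1<\dots<\theta_r<\theta_1+\pi$ satisfy
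\begin{equation}\label{eq:balanced}
(\theta_2-\theta_1)+(\theta_4-\theta_3)+\dots+(\theta_r-\theta_{r-1})=\frac\pi2 .
\end{equation}
Set $u_j=ie^{i\theta_j}$ and $v_j=R_{u_1}\cdots R_{u_j}u_j$. The \emph{star} with $r$ lines at these angles is
\[
S_\theta:\R^2\to\R^2,\qquad S_\theta(x)=\sum_{j=1}^r v_j\,|u_j^\top x|.
\]
\item Let $\lambda,\mu>0$ and $\zeta(s)=\mathrm{dist}(s,2\Z)$. The \emph{lattice block} $T_{\lambda,\mu}:\R^2\to\R^2$ is
\[
T_{\lambda,\mu}(\lambda s,\mu t)=\frac{1}{\sqrt{\lambda^2+\mu^2}}
\Bigl(\lambda^2\zeta(s)+\mu^2\zeta(t),\ \lambda\mu\,|\zeta(s)-\zeta(t)|\Bigr).
\]
\end{enumerate}
A \emph{block product} is a map $x\mapsto c+Q\,(\Phi_1\times\dots\times\Phi_J)(Px+p)$, where $P,Q\in\Orth(n)$, $c,p\in\R^n$, and the blocks $\Phi_1,\dots,\Phi_J$ act on consecutive groups of coordinates whose sizes add up to $n$.
\end{definition}

\begin{theorem}\label{thm:main}
Every block product is a layer. Moreover, the following holds for every layer $F:\R^n\to\R^n$.
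\begin{enumerate}
\item\label{it:global} $F'(x)\in\Orth(n)$ for a.e.\ $x\in\R^n$ if and only if $F$ is a block product.
\item\label{it:local} Let $\Omega\subseteq\R^n$ be open. Then $F'(x)\in\Orth(n)$ for a.e.\ $x\in\Omega$ if and only if every point of $\Omega$ has a neighborhood on which $F$ coincides with a block product of folds and stars.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Its first part is analytic: a direction in which the kinks of $F$ accumulate splits off as a fold. What remains is piecewise affine. The second part, in Appendix \ref{app:creases}, classifies its crease patterns.

\begin{remark}
A fold can change slope on a dense set, so it need not be piecewise $C^1$. By the theorem, this is the only way in which a layer with orthogonal Jacobian can fail to be piecewise affine.
\end{remark}

We now describe the two planar blocks as network layers.

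\paragraph{Stars.}
Up to isometries, the map \eqref{eq:motivation} is the star with $\theta=(0,\pi/4,\pi/2,3\pi/4)$. Every star also has the residual form
\begin{equation}\label{eq:starres}
S_\theta(x)=x+2\sum_{j=1}^r v_j\,\ReLU(u_j^\top x).
\end{equation}
For $r=4$, the map $S_\theta\times\mathrm{id}_{\R^2}$ therefore equals $x+A^\top\ReLU(Bx)$ with $A,B\in\R^{4\times4}$ of rank two. It has the form \eqref{eq:old}, but lies in neither family of \cite{MMS}. So the necessity part of their Theorem 3.6 requires a hypothesis on $A$ and $B$, such as the orthogonality used in its proof.

\paragraph{Lattice blocks.}
The map $T_{\lambda,\mu}$ folds the plane onto the rectangle $[0,\lambda]\times[0,\mu]$, and then folds the rectangle along a diagonal. Its creases are the lines
\begin{equation}\label{eq:lattice}
s\in\Z,\qquad t\in\Z,\qquad s+t\in2\Z,\qquad s-t\in2\Z .
\end{equation}
Although it is defined by a composition, one hidden layer suffices. Let $q$ be the $1$-periodic function with $q(s)=s(1-s)$ on $[0,1]$. Then
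\begin{gather}
|\zeta(s)-\zeta(t)|=2q\bigl(\tfrac{s+t}2\bigr)+2q\bigl(\tfrac{s-t}2\bigr)-q(s)-q(t),\label{eq:q1}\\
\zeta(s)=2q\bigl(\tfrac s2\bigr)-2q\bigl(\tfrac{s-1}2\bigr)+\tfrac12,\qquad
q(s)=2q\bigl(\tfrac s2\bigr)+2q\bigl(\tfrac{s-1}2\bigr)-\tfrac12.\label{eq:q2}
\end{gather}
Thus $T_{\lambda,\mu}$ is a layer of width six with the single Lipschitz activation $q$. This activation is piecewise quadratic, whereas the activations in both families of \cite{MMS} are piecewise affine.

\medskip
For invertible weights only folds survive, and the classification becomes a condition on the parameters.

\begin{corollary}\label{cor:square}
In \eqref{eq:layer}, let $m=n$, let $B$ be invertible, and let each $a_j$ be non-zero and each $\sigma_j$ be Lipschitz and not affine. Then $F'\in\Orth(n)$ a.e.\ if and only if the $a_j$ are pairwise orthogonal, the $b_j$ are pairwise orthogonal, and there are $\kappa_1,\dots,\kappa_n\in\R$ with
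\[
M=\sum_{j=1}^n\kappa_j\,a_jb_j^\top,\qquad |\sigma_j'+\kappa_j|=\frac1{\|a_j\|\,\|b_j\|}\quad\text{a.e.}
\]
\end{corollary}
Appendix \ref{app:square} contains the proof, and derives the two families of \cite{MMS} as a special case.

\subsection{Gated layers and the role of the partition}
Let $\Omega_1,\dots,\Omega_N\subseteq\R^n$ be disjoint open sets whose union has full measure, and let $F_1,\dots,F_N$ be layers. The \emph{gated layer} $F$ equals $F_i$ on $\Omega_i$. This includes the maps of \cite{MMS}, but we ask for no boundary regularity and no sharing of weights between the cells.

\begin{corollary}\label{cor:gated}
For a fixed partition, $F'\in\Orth(n)$ a.e.\ if and only if, for each $i$, the layer $F_i$ coincides near every point of $\Omega_i$ with a block product of folds and stars. The Jacobian is orthogonal a.e.\ for every choice of the partition if and only if every $F_i$ is a block product.
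\end{corollary}
\begin{proof}
The first claim is part \ref{it:local} of Theorem \ref{thm:main}. The second follows from part \ref{it:global}, because $\Omega_i$ can be chosen to contain any given ball.
\end{proof}

The two conditions differ. For unit vectors $u,w$ that are neither parallel nor orthogonal, the layer $x-2u\,\ReLU(u^\top x-1)-2w\,\ReLU(w^\top x-1)$ has an orthogonal Jacobian on any cell where the two neurons are never active together, but not on $\R^n$.

\section{Width and depth}\label{se:width}
We now ask how many neurons the blocks require, and whether the earlier layers can imitate them.

\begin{corollary}[Minimal width]\label{cor:width}
Let $F$ be a block product with $f$ non-affine folds, stars with $r_1,\dots,r_h$ lines, and $l$ lattice blocks. The least width of a representation \eqref{eq:layer} of $F$ is
\[
f+r_1+\dots+r_h+6l .
\]
If $F$ has a representation with Lipschitz piecewise affine activations, then $l=0$.
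\end{corollary}
\begin{proof}
Affine folds can be absorbed in the skip connection, so the formulas of Section \ref{se:theory} attain this width. For the lower bound, suppose that a representation has $d$ neurons with $b_j$ parallel to $u$. By Lemma \ref{lem:profiles}, the components of the profile in the direction $u$ span a space of dimension at most $d$ modulo polynomials. This dimension is one for a non-affine fold, for each line of a star, and for each slanted direction of a lattice block. For each axis direction of a lattice block it is two. Indeed, the components are non-zero multiples of $\zeta$ and $q$, and the jumps of $\zeta'$ and $q'$ at the points $0,1$ are the independent pairs $(2,-2)$ and $(2,2)$. Summing over the directions gives the bound.

In a slanted direction of a lattice block, some component of the profile is a non-zero multiple of $q$, up to a change of variable, plus a polynomial. If the activations are Lipschitz, that polynomial is affine. The profile is then not piecewise affine.
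\end{proof}

In particular, the ReLU layers of any width with orthogonal Jacobian are exactly the block products of stars and of folds with finitely many kinks.

\begin{theorem}[Depth does not replace stars]\label{thm:depth}
Let $n\ge2$, $\theta=\frac\pi{12}(0,1,3,8)$ and $F=S_\theta\times\mathrm{id}_{\R^{n-2}}$, a residual ReLU layer of width four. On no neighborhood of the origin is $F$ a finite composition of maps $\R^n\to\R^n$ that are block products of piecewise affine folds or GroupSort activations.
\end{theorem}
The block products in the statement include all isometries, and both families of \cite{MMS} with a single cell.

\begin{proof}
Say that a continuous map has the \emph{mirror property} if, near each point, it is either an affine isometry or invariant under the reflection in a hyperplane through that point. The listed maps have this property. It passes to $G_2\circ G_1$: where $G_1$ is invariant under a reflection so is the composition, and where $G_1$ is an isometry the property of $G_2$ pulls back.

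The map $F$ is not affine near the origin. Suppose that it is invariant there under a reflection $R_w$. At a point of $w^\perp$ outside the creases we would have $F'w=0$, so $w^\perp$ is a crease. The reflection preserves the set of creases, so the two sectors on either side of this crease have equal angles. However, the angles of consecutive sectors are $\frac\pi{12}(1,2,5,4,1,2,5,4)$.
\end{proof}

\section{Discussion and future work}\label{se:discussion}
Theorem \ref{thm:main} settles exact Jacobian orthogonality for maps $\R^n\to\R^n$ with one hidden layer. Additional neurons produce new layers, but an orthogonal Jacobian on all of $\R^n$ never allows them to couple more than two coordinates. Our results are theoretical, and we have not tested how the planar blocks affect training.

Two extensions remain open. The first is a stable version for singular values in $[1-\varepsilon,1+\varepsilon]$. The second is the subspace orthogonality introduced in \cite{MMS}. If $F'$ maps a fixed subspace $V$ isometrically onto itself, our theorem describes $F$ on almost every translate of $V$, but it does not say how these descriptions fit together.

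\begin{thebibliography}{99}
\bibitem{ADPP} E. Abakumov, K. Domelevo, S. Petermichl, and A. Poltoratski. Invariant sets of the double Hilbert transform. arXiv:2609.15155, 2026.
\bibitem{anil} C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. In \emph{ICML}, 2019.
\bibitem{coxeter} H. S. M. Coxeter. Discrete groups generated by reflections. \emph{Ann. of Math.}, 35:588--621, 1934.
\bibitem{DMP} B. Dacorogna, P. Marcellini, and E. Paolini. Lipschitz-continuous local isometric immersions: rigid maps and origami. \emph{J. Math. Pures Appl.}, 90:66--81, 2008.
\bibitem{DS} P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Stat. Comput.}, 5:175--191, 1984.
\bibitem{EKR} R. Ehrenborg, C. Klivans, and N. Reading. Coxeter arrangements in three dimensions. arXiv:1501.05991, 2015.
\bibitem{hull} T. Hull. On the mathematics of flat origamis. \emph{Congr. Numer.}, 100:215--224, 1994.
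\bibitem{lindsey} K. A. Lindsey. The geometry of limits in ReLU function spaces. arXiv:2610.33779, 2026.
\bibitem{MS} S. Manecke and R. Sanyal. Inscribable fans II: Inscribed zonotopes, simplicial arrangements, and reflection groups. arXiv:2203.11062, 2022.
\bibitem{MMS} A. Massucco, D. Murari, and C.-B. Sch\"onlieb. Deep network trainability via persistent subspace orthogonality. arXiv:2508.02882, 2025.
\bibitem{melchior} E. Melchior. \"Uber Vielseite der projektiven Ebene. \emph{Deutsche Math.}, 5:461--475, 1941.
\bibitem{meunier} L. Meunier, B. Delattre, A. Araujo, and A. Allauzen. A dynamical system perspective for Lipschitz neural networks. In \emph{ICML}, 2022.
\bibitem{nelson} W. Nelson. Banchoff curvature and realisation moduli of piecewise-affine arrangement immersions. arXiv:2611.22976, 2026.
\bibitem{pennington} J. Pennington, S. Schoenholz, and S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. In \emph{NeurIPS}, 2017.
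\bibitem{pinkus} A. Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{saxe} A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In \emph{ICLR}, 2014.
\bibitem{singla} S. Singla, S. Singla, and S. Feizi. Improved deterministic $l_2$ robustness on CIFAR-10 and CIFAR-100. In \emph{ICLR}, 2022.
\bibitem{xiao} L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, and J. Pennington. Dynamical isometry and a mean field theory of CNNs. In \emph{ICML}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Block products are layers with orthogonal Jacobian.}
Both properties are preserved by Cartesian products and by composition with isometries, so we check them for each block. For folds they are clear.

For a star, set $P_0=I_2$ and $P_j=R_{u_1}\cdots R_{u_j}$. Since $R_{u_j}z=e^{2i\theta_j}\bar z$, for even $r$ we have
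\begin{equation}\label{eq:rotation}
P_rz=e^{-2i\Theta}z,\qquad \Theta=(\theta_2-\theta_1)+\dots+(\theta_r-\theta_{r-1})\in(0,\pi).
\end{equation}
Hence \eqref{eq:balanced} is equivalent to $P_r=-I_2$. Also $P_j-P_{j-1}=P_j(I_2-R_{u_j})=2v_ju_j^\top$. Summing over $j$ gives $\sum_jv_ju_j^\top=-I_2$, which proves \eqref{eq:starres}. Put $\theta_0=\theta_r-\pi$. On the sector $\theta_j<\arg x<\theta_{j+1}$, with $0\le j<r$, we have $u_l^\top x>0$ exactly for $l\le j$. The Jacobian there is $I_2+2\sum_{l\le j}v_lu_l^\top=P_j$. As $S_\theta$ is even, the Jacobian on the opposite sector is $-P_j$. These sectors cover the plane up to $r$ lines.

The lattice block is the composition of three piecewise isometries: the map $(\lambda s,\mu t)\mapsto(\lambda\zeta(s),\mu\zeta(t))$, the orthogonal map with rows proportional to $(\lambda,\mu)$ and $(\mu,-\lambda)$, and the absolute value in the second coordinate. So its Jacobian is orthogonal a.e. Both sides of \eqref{eq:q1} are even and $2$-periodic in each variable, and symmetric in $s,t$. For $0\le t\le s\le1$, the right side equals $(2s-s^2-t^2)-(s-s^2)-(t-t^2)=s-t$. Both sides of each identity in \eqref{eq:q2} are even and $2$-periodic, and on $[0,1]$ they agree because $2q(\frac s2)=s-\frac{s^2}2$ and $2q(\frac{s-1}2)=\frac12-\frac{s^2}2$. Hence $T_{\lambda,\mu}$ is a layer.

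This proves the first sentence of the theorem and both ``if'' statements.

\paragraph{Accumulating kinks split off as folds.}
From now on, $F$ is a layer written as in \eqref{eq:ridge}, with $F'\in\Orth(n)$ a.e.\ on the open set $\Omega$. The functions $g_k=\gamma_k'$ are locally bounded, and
\[
F'(x)=\sum_{k=1}^Kg_k(u_k^\top x)\,u_k^\top\quad\text{a.e.}
\]
Call $w\in\R^n$ a \emph{cluster value} of $g_k$ at $t$ if $\{s:|s-t|<\varepsilon,\ \|g_k(s)-w\|<\varepsilon\}$ has positive measure for every $\varepsilon>0$. By compactness there is at least one at each $t$. Let $Z_k$ be the set of $t$ at which there is more than one. On an open interval disjoint from $Z_k$, the unique cluster value depends continuously on $t$ and equals $g_k$ at Lebesgue points. Thus $\gamma_k$ is $C^1$ on such an interval.

\begin{lemma}\label{lem:split}
Let $n\ge2$ and $x_0\in\Omega$, and suppose that $u_1^\top x_0$ is an accumulation point of $Z_1$. After orthogonal changes of coordinates in the domain and the target, there is a neighborhood $I\times D\subseteq\R\times\R^{n-1}$ of $x_0$ on which
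\[
F(t,y)=\bigl(\phi(t),\widetilde F(y)\bigr).
\]
Here $\phi$ is a fold, and $\widetilde F$ is a layer on $\R^{n-1}$ with orthogonal Jacobian a.e.\ on $D$. If $\Omega=\R^n$, we can take $I\times D=\R^n$.
\end{lemma}
\begin{proof}
Choose coordinates with $u_1=e_1$, and write $x_0=(t_0,y_0)$. For $k\ge2$ we have $u_k=(\alpha_k,w_k)$ with $w_k\neq0$. Fix an open interval $I$ and an open ball $D$ with $x_0\in I\times D\subseteq\Omega$, or take $I\times D=\R^n$ if $\Omega=\R^n$. Define
\[
N_t(y)=\sum_{k\ge2}g_k(\alpha_kt+w_k^\top y)\,u_k^\top,\qquad
\Psi(t,y)=N_t(y)e_1=\sum_{k\ge2}\alpha_k\,g_k(\alpha_kt+w_k^\top y).
\]
Changing $t$ translates each summand in $y$. Hence $t\mapsto N_t$ is continuous with values in $L^1_{\mathrm{loc}}(\R^{n-1})$.

\emph{Step 1: for $t\in Z_1\cap I$, the function $\Psi(t,\cdot)$ is a.e.\ constant on $D$.}
By Fubini's theorem, a.e.\ $s\in I$ satisfies $g_1(s)e_1^\top+N_s(y)\in\Orth(n)$ for a.e.\ $y\in D$. Given a cluster value $w$ of $g_1$ at $t$, choose such points $s_j\to t$ with $g_1(s_j)\to w$. Along a subsequence $N_{s_j}\to N_t$ a.e., so $we_1^\top+N_t(y)\in\Orth(n)$ for a.e.\ $y\in D$. The same holds for a second cluster value $w'\ne w$. Two distinct orthogonal matrices with the same last $n-1$ columns have opposite first columns. Therefore $\Psi(t,y)=-(w+w')/2$ for a.e.\ $y\in D$.

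\emph{Step 2: if $k\ge2$ and $\alpha_k\ne0$, then $g_k$ is a.e.\ equal to a polynomial on the open interval $J_k=\alpha_kt_0+w_k^\top D$.}
Convolve $\Psi$ in $y$ with a smooth mollifier supported in the ball of radius $\varepsilon$. The result is
\[
\Psi^\varepsilon(x)=\sum_{l\ge2}\alpha_l\,g_l^\varepsilon(u_l^\top x),
\]
where $g_l^\varepsilon$ is the convolution of $g_l$ with the image of the mollifier under $y\mapsto w_l^\top y$. As $w_l\ne0$, each $g_l^\varepsilon$ is smooth and tends to $g_l$ in $L^1_{\mathrm{loc}}$. Let $D^\varepsilon$ be the set of points of $D$ at distance more than $\varepsilon$ from its complement. By Step 1, $\nabla_y\Psi^\varepsilon$ vanishes on $(Z_1\cap I)\times D^\varepsilon$. Since $Z_1$ accumulates at $t_0$, Rolle's theorem shows that all its derivatives in $t$ vanish on $\{t_0\}\times D^\varepsilon$. Hence all its partial derivatives, of every order, vanish there.

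For each $l\in\{1,\dots,K\}\setminus\{k\}$ choose $\xi_l\perp u_l$ with $\xi_l^\top u_k\ne0$. The derivative $\partial_{\xi_1}$ involves only $y$, so on $\{t_0\}\times D^\varepsilon$ we have
\[
0=\Bigl(\prod_{l\ne k}\partial_{\xi_l}\Bigr)\Psi^\varepsilon(x)
=\alpha_k\Bigl(\prod_{l\ne k}\xi_l^\top u_k\Bigr)\,(g_k^\varepsilon)^{(K-1)}(u_k^\top x).
\]
Letting $\varepsilon\to0$ gives $g_k^{(K-1)}=0$ on $J_k$ in the sense of distributions.

\emph{Step 3: splitting.}
Shrink $I\times D$ around $x_0$ so that $u_k^\top x\in J_k$ on it for every $k\ge2$. No shrinking is needed if $\Omega=\R^n$, since then $J_k=\R$. By Step 2, $\partial_tF(t,y)=g_1(t)+h(t,y)$ a.e., for a polynomial map $h$. For a.e.\ $t$, the polynomial map $y\mapsto g_1(t)+h(t,y)$ has norm one a.e.\ on $D$. Its squared norm is then identically one, so the map is bounded, and hence constant. Thus $\partial_tF=\eta(t)$ does not depend on $y$, and
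\[
F(t,y)=F(t_0,y)+\int_{t_0}^t\eta(s)\,ds .
\]
For a.e.\ $(t,y)$, the unit vector $\eta(t)$ is orthogonal to the $(n-1)$-dimensional range of $\partial_yF(t_0,y)$. Fixing a typical $y$ shows that $\eta(t)\in\{v,-v\}$ a.e., for a unit vector $v$. Fixing a typical $t$ then shows that $v^\top F(t_0,\cdot)$ is constant on $D$. Choose target coordinates with $v=e_1$. Let $\widetilde F$ consist of the last $n-1$ components of $F(t_0,\cdot)$, and extend the first component of $F$ from $I$ to a fold on $\R$.
\end{proof}

\paragraph{Isolated kinks give crease maps.}

\begin{definition}[Crease map]\label{def:crease}
Let $\HH$ be an arrangement in $\R^n$ with finitely many normal directions, and let $u_H$ be a unit normal of $H\in\HH$. A continuous map $F:\R^n\to\R^n$ is a \emph{crease map} with arrangement $\HH$ if:
\begin{enumerate}
\item $F'$ is a constant orthogonal matrix on each chamber;
\item for each $H\in\HH$ there is a vector $v_H\ne0$ such that $F'$ jumps by $2v_Hu_H^\top$ whenever $H$ is crossed in the direction $u_H$, at a point lying on no other hyperplane of $\HH$.
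\end{enumerate}
\end{definition}
The vector $v_H$ does not depend on the choice of sign of $u_H$. The explicit formulas show that stars, lattice blocks, and folds with a locally finite set of kinks are crease maps, and hence so are their block products. Appendix \ref{app:creases} proves the converse.

\begin{theorem}\label{thm:creases}
Every crease map is a block product. If its arrangement is finite, no lattice block occurs.
\end{theorem}

\begin{lemma}\label{lem:tame}
Let $\Omega$ be an open ball or $\R^n$. Suppose that the hyperplanes $\{u_k^\top x=t\}$, with $1\le k\le K$ and $t\in Z_k$, are locally finite in $\Omega$. Then $F$ satisfies both conditions of Definition \ref{def:crease} in $\Omega$ for these hyperplanes.
\end{lemma}
\begin{proof}
On each chamber $F$ is $C^1$, and by continuity its Jacobian is orthogonal everywhere on the chamber. By Liouville's theorem, a $C^1$ map with orthogonal Jacobian on a connected open set is affine, see Lemma 4.1 of \cite{DMP}. This gives the first condition.

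Let $x\in\Omega$ lie on $H=\{u_k^\top x=t\}$ and on no other hyperplane. For $l\ne k$, the function $g_l$ is continuous near $u_l^\top x$. Since $F'$ is constant on each side of $H$ near $x$, the function $g_k$ has one-sided limits at $t$, and $F'$ jumps by $(g_k(t+)-g_k(t-))\,u_k^\top$. This jump does not depend on $x$, and it is non-zero because $t\in Z_k$.
\end{proof}

\paragraph{There are no other layers.}
We prove both ``only if'' statements by induction on $n$. For $n=1$ they follow from the definition of a fold. Let $n\ge2$.

Suppose first that $\Omega=\R^n$. If some $Z_k$ has an accumulation point, we apply Lemma \ref{lem:split} and then the induction hypothesis to $\widetilde F$. Otherwise, $F$ is a crease map by Lemma \ref{lem:tame}, and Theorem \ref{thm:creases} applies. This proves part \ref{it:global}.

Now let $\Omega$ be open and $x_0\in\Omega$. If $u_k^\top x_0$ is an accumulation point of $Z_k$ for some $k$, we again use Lemma \ref{lem:split} and induction. Otherwise, a small ball centered at $x_0$ meets only those hyperplanes of Lemma \ref{lem:tame} that pass through $x_0$. On this ball, $F(x)-F(x_0)$ is a positively homogeneous function of $x-x_0$. Its homogeneous extension is a crease map with a finite arrangement. By Theorem \ref{thm:creases}, it is a block product of folds and stars. This proves part \ref{it:local}. \qed

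\section{Proof of Theorem \ref{thm:creases}}\label{app:creases}

Let $F$ be a crease map with arrangement $\HH$. Consider two adjacent chambers separated by $H$, with Jacobians $Q_-$ and $Q_+$, where $Q_+$ is on the side to which $u_H$ points. These orthogonal matrices are distinct and agree on $u_H^\perp$. Hence
\begin{equation}\label{eq:reflect}
Q_+=Q_-R_{u_H},\qquad Q_+u_H=v_H,\qquad Q_-u_H=-v_H .
\end{equation}
Any two chambers are joined by a chain of adjacent ones. So \emph{two crease maps with the same arrangement differ by an isometry of the target}. It remains to show that $\HH$ is the arrangement of a block product.

\begin{lemma}[Angles]\label{lem:angles}
Let $X$ be an intersection of codimension two, of multiplicity $r$. In a plane orthogonal to $X$, let the hyperplanes containing $X$ appear as lines at the angles $\theta_1<\dots<\theta_r<\theta_1+\pi$. Then $r$ is even and \eqref{eq:balanced} holds. The angle between consecutive lines is $\pi/2$ if $r=2$, and is always acute if $r\ge4$.
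\end{lemma}
\begin{proof}
We work near a point of $X$ that lies on no other hyperplane. Let $H_j$ be the hyperplane at the angle $\theta_j$, with normal $u_j=ie^{i\theta_j}$, and put $P_j=R_{u_1}\cdots R_{u_j}$ and $W=P_r$. Go counterclockwise around $X$, starting just before the ray at the angle $\theta_1$, where the Jacobian is $Q_0$. By \eqref{eq:reflect}, the Jacobian is $Q_0P_j$ just after the ray at $\theta_j$, and $Q_0WP_j$ just after the ray at $\theta_j+\pi$. The first of these chambers borders $H_j$ on its positive side, and the second on its negative side. Therefore
\[
Q_0P_ju_j=v_{H_j}=-Q_0WP_ju_j .
\]
The vectors $P_1u_1=R_{u_1}u_1$ and $P_2u_2=-R_{u_1}u_2$ span the plane, so $W=-I_2$ on it. Taking determinants shows that $r$ is even, and \eqref{eq:rotation} gives \eqref{eq:balanced}. The $r$ consecutive angles add up to $\pi$. Thus they form two groups of $r/2$ angles, each with sum $\pi/2$, which proves the last claim.
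\end{proof}

For an arrangement of lines or of great circles, we write $r(p)$ for the multiplicity of the vertex $p$, and call $p$ \emph{double} if $r(p)=2$. There are $2r(p)$ sectors at $p$, and we give each of them the weight $1/r(p)$.

\begin{lemma}[Three directions]\label{lem:three}
If three hyperplanes of $\HH$ have linearly independent normals, one of these normals is orthogonal to the other two.
\end{lemma}
\begin{proof}
Let $X$ be their intersection. The hyperplanes of $\HH$ containing $X$ cut out finitely many great circles on a two-dimensional sphere orthogonal to $X$ and centered on it. Lemma \ref{lem:angles} applies at each vertex. As the normals span a space of dimension three, each face is a convex spherical polygon with $e\ge3$ sides. Its angle sum exceeds $(e-2)\pi$ and is at most $e\pi/2$. So all faces are triangles.

If there are $N$ vertices, Euler's formula gives $2N-4$ triangles, while the total weight of all sectors is $2N$. Some triangle therefore has $\sum_p1/r(p)>1$, the sum being over its vertices. Since multiplicities are even, two of these vertices are double. Call them $p_0,p_1$, and let $C$ be the great circle carrying the side $p_0p_1$. The angles at $p_0$ and $p_1$ are right, so the third vertex is a pole $z$ of $C$.

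Consider the triangle on the other side of $p_1z$. As $p_1$ is double, its third vertex $p_2$ is the next vertex on $C$. The side $zp_2$ is a meridian, so the angle at $p_2$ is right and $p_2$ is double. Continuing around $C$, we find that all vertices on $C$ are double. Every other great circle meets $C$, so its normal is orthogonal to the normal of $C$. Three independent normals cannot all have this property, so one of the given hyperplanes is that of $C$.
\end{proof}

\begin{lemma}[The plane]\label{lem:plane}
Let $n=2$. Up to an isometry, $\HH$ is the arrangement of a product of two folds, of a star, or of a lattice block.
\end{lemma}
\begin{proof}
If no vertex has multiplicity at least four, any two lines are parallel or perpendicular. Then $\HH$ is the arrangement of a product of two folds. If all lines pass through a vertex of multiplicity at least four, $\HH$ is the arrangement of a star, by Lemma \ref{lem:angles}.

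We may thus assume that there are a vertex $p_0$ with $r(p_0)\ge4$ and a line not through $p_0$. Let $u_1,\dots,u_K$ be the normal directions that occur in $\HH$, so that $K\ge4$. In this proof, $Z_k$ denotes the non-empty set of $t$ such that $\{u_k^\top x=t\}\in\HH$.

\medskip\noindent\emph{Step 1: all chambers are triangles.}
Suppose that a chamber has a bounded edge with an endpoint that is not double. Its angles at the two ends are at most $\pi/2$, and one of them is acute. By convexity the chamber is bounded. If it has $e$ sides, its angle sum satisfies $(e-2)\pi<e\pi/2$, so it is a triangle.

Such a chamber exists, because some line through $p_0$ contains a second vertex. A triangle has at most one right angle, hence at most one double vertex. So each of its edges has an endpoint that is not double, and the adjacent chambers are triangles too. The claim follows. In particular, $\HH$ is infinite.

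\medskip\noindent\emph{Step 2: each $Z_k$ has bounded gaps, that is, it meets every interval of some fixed length.}
We claim that if $Z_j$ is infinite, $k\ne j$ and $u_k^\top u_j\ne0$, then $Z_k$ has bounded gaps. This suffices. Indeed, some $Z_j$ is infinite, and the claim covers all directions except $u_j$ and the one perpendicular to it. Applying the claim again, from one of the directions already covered, takes care of these two.

To prove the claim, use coordinates $(t,y)$ with $u_j=e_1$. The lines of the other $K-1$ directions have equations $y+m_lt=c$, with $m_1<\dots<m_{K-1}$. Choose their normals with positive second component. Define $f_l:\R\to\R^2$ by
\[
f_l(c)=(u_H^\top e_1)\,v_H\quad\text{if }H=\{y+m_lt=c\}\in\HH,\qquad f_l(c)=0\quad\text{otherwise}.
\]
Let $t\in Z_j$ and $y\in\R$. Move upwards along a short segment just to the right of $(t,y)$, crossing once each non-vertical line through that point and no other line. The first and last chambers border the vertical line on the same side. By \eqref{eq:reflect}, they have the same value of $F'e_1$. Adding up the jumps gives
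\begin{equation}\label{eq:relation}
\sum_{l=1}^{K-1}f_l(y+m_lt)=0\qquad\text{for all }y\in\R,\ t\in Z_j .
\end{equation}
Choose $t_1<\dots<t_{K-1}$ in $Z_j$. The corresponding equations \eqref{eq:relation} form a square linear system for $f_1,\dots,f_{K-1}$, whose coefficients are translation operators. These commute, so multiplying by the adjugate matrix shows that the determinant annihilates each $f_l$:
\[
\sum_{\tau}\operatorname{sgn}(\tau)\,f_l(y+h_\tau)=0\quad\text{for all }y\in\R,\qquad h_\tau=\sum_{i=1}^{K-1}m_i\,t_{\tau(i)} .
\]
Here $\tau$ runs over the permutations of $\{1,\dots,K-1\}$. By the rearrangement inequality, the largest and the smallest $h_\tau$ are each attained by exactly one permutation. Hence there are $0<\varepsilon\le L$ such that, whenever $f_l(c)\neq0$, the function $f_l$ is non-zero at some point of $[c+\varepsilon,c+L]$ and at some point of $[c-L,c-\varepsilon]$. The set where $f_l\ne0$ is therefore empty or has bounded gaps. If $m_l\ne0$, this set is a rescaling of the corresponding $Z_k$, which proves the claim.

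\medskip\noindent\emph{Step 3: every triangle has multiplicities $(2,4,4)$.}
Define the \emph{defect} of a triangle $\Delta$ by $\delta(\Delta)=1-\sum_p1/r(p)$, the sum being over its vertices. The multiplicities are even and at most one of them is two. So $\delta(\Delta)=0$ for the type $(2,4,4)$, and $\delta(\Delta)\ge1/12$ for every other type.

Let $\Pi$ be a compact convex polygon with sides on lines of $\HH$. It is a union of closed triangles. For a vertex $p\in\Pi$, let $\omega(p)$ be the total weight of the sectors at $p$ that lie in $\Pi$. It equals $2$ at interior vertices, and $1$ at boundary vertices that are not corners of $\Pi$. With $N_{\mathrm{i}}$ interior and $N_{\mathrm{b}}$ boundary vertices, Euler's formula gives $2N_{\mathrm{i}}+N_{\mathrm{b}}-2$ triangles. Subtracting the total weight, we get
\begin{equation}\label{eq:GB}
\sum_{\Delta\subseteq\Pi}\delta(\Delta)=\sum_{p\text{ corner of }\Pi}\bigl(1-\omega(p)\bigr)-2 .
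\end{equation}
Choose two of the $K$ directions forming the smallest angle, which is at most $\pi/4$. By Step 2, parallelograms with sides in these two directions exhaust the plane. For each of them the right side of \eqref{eq:GB} is less than $2$. Hence only finitely many triangles have positive defect, and only finitely many vertices have multiplicity greater than four.

Take such a parallelogram containing all these vertices in its interior. Its corners are not double, since its sides are not perpendicular, so they have multiplicity four. By the choice of directions, each acute corner consists of one sector, and so each obtuse corner consists of three. The right side of \eqref{eq:GB} is then $2\cdot\frac34+2\cdot\frac14-2=0$. As the parallelogram can be arbitrarily large, all defects vanish.

\medskip\noindent\emph{Step 4: $K=4$.}
Let $\rho$ be large. By Step 2, for each $k$ we can choose $t_k^+,t_k^-\in Z_k$ within a fixed distance of $\rho$ and $-\rho$, respectively. Let
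\[
\Pi=\{x:\ t_k^-\le u_k^\top x\le t_k^+\ \text{ for all }k\}.
\]
Since $|u_l^\top u_k|<1$ for $l\ne k$, the point $t_k^\pm u_k$ satisfies all the other inequalities strictly when $\rho$ is large. So $\Pi$ has $2K$ sides. At each corner, $1-\omega(p)\ge1/r(p)\ge1/4$. Then \eqref{eq:GB} gives $0\ge K/2-2$, and hence $K=4$.

\medskip\noindent\emph{Step 5: $\HH$ is the arrangement of a lattice block.}
Put the origin at a vertex of multiplicity four. Double vertices exist by Step 3, and we choose the axes parallel to the two lines through one of them. Consecutive lines through the origin form acute angles, so these lines lie at angles $0<\theta<\pi/2<\theta'<\pi$. Condition \eqref{eq:balanced} gives $\theta'=\pi-\theta$. In the coordinates $s=x_1$ and $t=x_2/\tan\theta$, the lines of $\HH$ are given by
\[
s\in X,\qquad t\in Y,\qquad s+t\in U,\qquad s-t\in V,
\]
for four infinite, locally finite sets containing $0$. A line parallel to an axis is never perpendicular to a slanted line. Thus a point satisfying one of the first two conditions and one of the last two satisfies all four.

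Applying this on the lines $t=0$, $s=0$, $s=t$ and $s=-t$ gives, respectively,
\[
U=V\subseteq X,\qquad U=-V,\qquad X=Y,\qquad X=-Y .
\]
For $s\in X$ and $w\in U$, applying it at the point $(s,w-s)$ gives $w-s\in Y$ and $2s-w\in V$. All four sets are symmetric, so $X+U\subseteq X$, and $U$ is invariant under translation by $\pm2s$ for each $s\in X$.

Let $\Gamma$ be the group generated by $X$. Then $U$ is invariant under $2\Gamma$, and $2\Gamma\subseteq U\subseteq X\subseteq\Gamma$. Hence $\Gamma$ is discrete, say $\Gamma=\lambda\Z$ with $\lambda>0$. The set $X$ is invariant under $2\Gamma$, contains $0$, and contains an odd multiple of $\lambda$ because it generates $\Gamma$. So $X=\Gamma$. The set $U$ is either $2\Gamma$ or $\Gamma$. In the second case, no crossing of two lines parallel to the axes would be double, contrary to the choice of axes. Therefore $X=Y=\lambda\Z$ and $U=V=2\lambda\Z$. After rescaling $s$ and $t$ by $\lambda$, this is the arrangement \eqref{eq:lattice} of $T_{\lambda,\mu}$ with $\mu=\lambda\tan\theta$.
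\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:creases}]
Call a plane \emph{oblique} if it is spanned by two normals of $\HH$ that are neither parallel nor orthogonal. By Lemma \ref{lem:three}, every normal outside an oblique plane is orthogonal to it.

Distinct oblique planes $E,E'$ are orthogonal. Indeed, let $w,w'$ be non-orthogonal normals spanning $E'$. One of them, say $w$, lies outside $E$, so $w\perp E$. Then $w'\notin E$ because $w^\top w'\neq0$, and so $w'\perp E$ as well. The normals lying in no oblique plane are pairwise parallel or orthogonal. Hence $\R^n$ is an orthogonal sum of lines and oblique planes, with every normal in one of the summands. Accordingly, $\HH$ is the product of arrangements $\HH_E$ in the summands $E$.

If $E$ is a line, $\HH_E$ is a locally finite set of points, and so it is the set of kinks of a fold. If $E$ is a plane, choose $z$ so that $z+E$ misses all hyperplanes with normal outside $E$. Let $Q_0$ be the Jacobian on a chamber meeting $z+E$. By \eqref{eq:reflect}, the Jacobian on any other chamber meeting $z+E$ is $Q_0$ times a product of reflections $R_u$ with $u\in E$. Thus $y\mapsto Q_0^\top(F(z+y)-F(z))$ maps $E$ to $E$, and it is a planar crease map with arrangement $\HH_E$. Lemma \ref{lem:plane} applies to it.

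So $\HH$ is the arrangement of a block product, and $F$ differs from this product by an isometry of the target. A lattice block has infinitely many creases, which gives the last statement.
\end{proof}

\section{Proof of Corollary \ref{cor:square}}\label{app:square}

If the conditions hold, then a.e.\ we have
\[
F'(x)=\sum_j\bigl(\kappa_j+\sigma_j'(b_j^\top x+\beta_j)\bigr)a_jb_j^\top=\sum_j\pm\frac{a_jb_j^\top}{\|a_j\|\,\|b_j\|},
\]
which is orthogonal.

Conversely, let $F'\in\Orth(n)$ a.e., so that $F$ is a block product. A star or a lattice block has non-polynomial profiles in at least four coplanar directions. By Lemma \ref{lem:profiles}, each of these is parallel to some $b_j$, which is impossible for invertible $B$. Hence
\[
F(x)=c'+\sum_{j=1}^nz_j\,\phi_j(p_j^\top x),
\]
with folds $\phi_j$ and orthonormal bases $(p_j)$ and $(z_j)$. Each $\sigma_j$ is Lipschitz and not affine, so it is not a polynomial. By Lemma \ref{lem:profiles} again, we can relabel the folds so that $b_j$ is parallel to $p_j$. In particular, the $b_j$ are pairwise orthogonal. Applying $F'(x)$ to $b_j$ gives
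\[
Mb_j+\|b_j\|^2\,\sigma_j'(b_j^\top x+\beta_j)\,a_j=\pm\|b_j\|\,z_j\quad\text{a.e.}
\]
Since $\sigma_j'$ is not a.e.\ constant, $a_j$ is parallel to $z_j$. Thus the $a_j$ are pairwise orthogonal, and $Mb_j=\kappa_j\|b_j\|^2a_j$ for some $\kappa_j$. This gives the formula for $M$, and taking norms gives the condition on $\sigma_j'$. \qed

\paragraph{The two families of \cite{MMS}.}
Take $A,B\in\Orth(n)$, $M=\ell I_n$ and $\sigma_j=d\sigma$ for all $j$, with $d\neq0$ and $\sigma$ Lipschitz and not affine. The derivative $d\sigma'$ takes both values $-\kappa_j\pm1$, so all the $\kappa_j$ equal one number $\kappa$, and $\ell I_n=\kappa A^\top B$. If $\ell=0$, then $\kappa=0$ and $\sigma'=\pm1/d$ a.e., which is the feedforward family. If $\ell\ne0$, then $A=\pm B$. After absorbing this sign in $d$, we have $A=B$ and $\kappa=\ell$, so $\sigma'\in\{(1-\ell)/d,\,-(1+\ell)/d\}$ a.e. This is the residual family.

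\end{document}
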